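# What Cluster Labels Reveal in K-Means Clustering over Vertically Partitioned Data: A Sharp Threshold for Smooth Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure protocols for k-means clustering over vertically partitioned data tell each site the cluster of every entity, while aiming to hide the other sites' components of the centers. We determine when the labels give those components away. Let $b$ be the number of attributes held elsewhere. Let $n$ records be drawn independently from an unknown positive, decaying density with more than $b$ derivatives, typical in the sense of Baire category.

If $k\ge (b+1)(b+2)/2$ and the centers stay bounded and separated, a site with as little as one attribute can compute the hidden components of all centers from the final labels. The recovery is up to a rigid motion, with error polynomially small in $n$. This holds whatever protocol produced the labels, and the threshold on $k$ is sharp. For $k=2$, which is always below the threshold, a site with one attribute recovers the hidden centers from the intermediate assignments once the means have been updated $(b+1)(b+3)$ times. All results are asymptotic in $n$, with $k$ and the dimension fixed.

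**Keywords:** Privacy, clustering, vertically partitioned data

## 1. INTRODUCTION

Secure computation guarantees that a protocol discloses no more than its result. Whether the result is safe to disclose is a separate question. For clustering it looks like an easy one, since a cluster label is an arbitrary name with no numerical content.

Consider a clinic that knows one measurement for each of its patients, and a laboratory that knows two others. They want to divide the patients into six groups using all three. The laboratory will not share its measurements, or even their group averages. The two therefore run a secure protocol, and the clinic receives a number from one to six for each patient. What does it now know about the laboratory's data?

This is the problem posed by Vaidya and Clifton [18]. In their formulation, each site learns all labels but only its own components of the centers. Their protocol also reveals the labels at every iteration. They point out that a simulation proof does not protect what can be deduced from these outputs, and argue informally that the intermediate labels are of little use. We work out what can be deduced.

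Suppose a curious site follows the protocol, and the other sites hold $b$ attributes in total. The records are sampled from an unknown positive, decaying density with $s>b$ derivatives. We exclude a meager set of densities, and require the centers to stay bounded and separated. Put
$$k^*=(b+1)(b+2)/2 .$$

- **For $k\ge k^*$, no protocol that outputs the labels can hide the centers** (Theorem 1). The site recovers their hidden components up to a rigid motion. With one attribute and a converged clustering, its error is $O((\log n/n)^{(s-b)/(2s+1)})$. The attack tolerates approximate clusterings. It also estimates the hidden records, with mean squared error asymptotically at most the k-means cost.
- **The threshold is exact** (Theorem 2). For every $k$ we identify a linear space that the distribution of the site's view determines. Locally, nothing else about the hidden centers is determined. This space fixes the centers up to rigid motion exactly when $k\ge k^*$.
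- **Intermediate assignments leak below the threshold** (Theorem 3). For $k=2$, the final labels do not determine the distance between the hidden centers. Yet a site with one attribute recovers all hidden centers of a run that updates the means at least $(b+1)(b+3)$ times.

In the example $k^*=6$. With enough patients, the clinic learns the laboratory's group averages up to a rigid motion of the plane. The constants in our bounds depend on the density and can be large, so we make no claim about realistic sample sizes in high dimension.

The idea is easiest to see with two attributes $x,y$ and three centers $(u_j,v_j)$. The site holding $x$ draws a histogram of $x$ for each cluster. All three histograms have a corner at the abscissa $X$ where the three clusters meet. The changes in slope $A_1,A_2,A_3$ depend on the unknown density, but only through a common factor, and they satisfy
$$\sum_j A_j=0,\qquad \sum_j A_jv_j=0,\qquad \sum_jA_j\big((X-u_j)^2+v_j^2\big)=0 .$$
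The first two equations give the $v_j$ up to shift and scale. The third gives the scale, up to sign. In general the corners become jumps in the $b$-th derivative, which we call *kinks*. We show that they supply every affine dependency among the hidden centers.

Section 2 gives the model and the algorithm, and Section 3 proves the first two theorems. Section 4 treats intermediate assignments and Section 5 the cost. We close with related work.

## 2. RECONSTRUCTION ALGORITHM

A record is $z=(x,y)\in\mathbb R^a\times\mathbb R^b$, where $a,b\ge1$ and $d=a+b$. The curious site holds $x$. A *configuration* is a tuple $c$ of $k\ge2$ distinct centers $c_j=(u_j,v_j)$, with closed Euclidean Voronoi cells $V_j(c)$. We call the $v_j$ the *hidden centers*.

Fix an integer $s>b$. Let $\mathcal F_s$ be the set of everywhere positive $C^s$ probability densities on $\mathbb R^d$ for which the norm
$$\|f\|=\max_{|\gamma|\le s}\ \sup_z\,(1+|z|)^{d+3}|\partial^\gamma f(z)|$$
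is finite. It contains all finite mixtures of nondegenerate Gaussians. The records $z_1,\dots,z_n$ are drawn independently from $f\in\mathcal F_s$. Put
$$\Gamma_j(c)=\int_{V_j(c)}(z-c_j)f(z)\,dz .$$
We call $c$ *stable for $f$* if $\Gamma(c)=0$, that is, if each center is the mean of its cell.

A *clustering* consists of labels $J_1,\dots,J_n$, with no cluster empty, and the cluster means $c_j$. It is *$\varepsilon$-stable* if
$$\frac1n\sum_m\Big(|z_m-c_{J_m}|^2-\min_j|z_m-c_j|^2\Big)\le\varepsilon .$$
A converged run of k-means has $\varepsilon=0$. A clustering whose average cost is within $\varepsilon$ of optimal is $\varepsilon$-stable.

The site sees the pairs $(x_m,J_m)$. Under nearest-center labeling, such a pair has density
$$F_j(x)=\int f(x,y)\,\mathbf 1_{V_j(c)}(x,y)\,dy,\qquad F=(F_1,\dots,F_k).$$
Algorithm 1 looks for kinks of $F$ along the $k$ lines $x=u_i+te$, where $e$ is the first coordinate vector of $\mathbb R^a$. For $a=1$ these lines coincide.

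**Algorithm 1: Reconstruct the hidden centers**

**Require:** the pairs $(x_m,J_m)$, the integers $b,s$, and a bandwidth $\eta$.

1. Compute the cluster means $u_j$ of the $x_m$. Set $\rho=\eta^s$.
2. For each $i$, form an $\mathbb R^k$-valued measure $\mu^i$ on $\mathbb R$. Each entity $m$ whose last $a-1$ visible attributes are within $\rho/2$ of those of $u_i$ contributes mass $1/(n\rho^{a-1})$ to component $J_m$, at $t=\langle x_m-u_i,e\rangle$.
3. For each $i$ and each $(\hat X,\hat A)$ returned by *findKinks*$(\mu^i,\eta)$, record $\hat x=u_i+\hat Xe$ and $\hat A$.
4. Restrict the quadratic form $\gamma\mapsto\sum_{\hat A}\langle\hat A,\gamma\rangle^2$ to the vectors $\gamma\in\mathbb R^k$ with zero sum. Take orthonormal eigenvectors for its $b$ smallest eigenvalues as the columns of a matrix. Call its rows $\tilde v_1,\dots,\tilde v_k$.
5. Find a symmetric $b\times b$ matrix $Q$ by least squares from the equations $\sum_j\hat A_j(\tilde v_j^{T}Q\tilde v_j+|\hat x-u_j|^2)=0$, one for each recorded pair.
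6. Return $\hat v_j=Q^{1/2}\tilde v_j$.

### 2.1 Finding the Kinks

Put $r=s-b-1$. Fix a piecewise polynomial $C^{s+2}$ function $K$, supported on $[-2,2]$, with $K(\tau)=\tau^{r+1}/(r+1)!$ on $[-1,1]$. For a vector measure $\mu$, define
$$W_h(\xi)=h^{-b-1}\int K^{(s)}\Big(\frac{\xi-t}{h}\Big)\,d\mu(t).$$
The kernel is chosen so that $W_h$ crosses zero at a kink, with slope proportional to the jump. Locating a change point by a zero crossing is a known device [7].

**Algorithm 2: findKinks**

**Require:** a vector measure $\mu$ and a bandwidth $\eta$. All points below lie on a grid of spacing $\eta^{r+2}/100$.

1. Mark the points $\xi$ with $|W_{\eta/20}(\xi)|\ge\sqrt\eta$.
2. Choose a maximal set of marked points at mutual distance at least $\eta$.
3. For each chosen $\xi$, let $\hat X$ minimize $|W_\eta|$ within distance $\eta/2$ of $\xi$. Return $\hat X$ and $\hat A=\eta W_\eta'(\hat X)$.

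### 2.2 General Position

On *slice $i$*, the set of points $(u_i+te,y)$, the nearest center is the one that maximizes
$$\ell_j(t,y)=t\langle u_j-u_i,e\rangle+\langle y,v_j\rangle-\tfrac12\big(|u_j-u_i|^2+|v_j|^2\big).$$
We call a configuration *generic* if the following hold.

- **(G1)** Any $b+1$ or fewer of the $v_j$ are affinely independent.
- **(G2)** Any $b+2$ of the points $(\langle u_j,e\rangle,v_j)$ are affinely independent. Thus on each slice, for every set $\sigma$ of $b+2$ indices, the functions $\ell_j$ with $j\in\sigma$ agree at a unique point $p_\sigma$.
- **(G3)** On each slice, the $t$-coordinates $X_\sigma$ of the points $p_\sigma$ are distinct.
- **(G4)** If $k\ge k^*$, no nonzero polynomial of degree at most two vanishes at every $v_j$.

The generic configurations form an open set. Its complement is null, because each condition fails only on the zero set of a nonzero polynomial. For (G4), note that $k^*$ is the dimension of the space of such polynomials.

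For (G3), we check that the rational function $X_\sigma-X_{\sigma'}$ is not identically zero. Put all $u_j$ on the first axis, so that $p_\sigma$ is a circumcenter. Move one center of $\sigma\setminus\sigma'$ off the circumsphere of $\sigma$. The circumcenter of $\sigma'$ stays fixed. That of $\sigma$ moves along a line which, by (G1), is not orthogonal to the first axis.

Call $f$ *typical* if all its stable configurations are generic.

**LEMMA 1.** *The typical densities contain a dense $G_\delta$ subset of $\mathcal F_s$.*

**PROOF.** The set $\mathcal F_s$ is a $G_\delta$ in a Banach space, so Baire's theorem applies to it. Cover the configurations by countably many small closed balls $B$. Choose them so that there are smooth, compactly supported functions $\psi_j$ of integral one, with $\psi_j$ supported in $V_j(c)$ for every $c\in B$. It suffices to show that the densities with no nongeneric stable configuration in $B$ form an open dense set.

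The map $\Gamma$ is Lipschitz on $B$. Indeed, moving $c$ by $\delta$ changes the cells only within sets of the form
$$\big|\,|z-c_j|^2-|z-c_l|^2\big|\le C\delta(1+|z|),$$
on which $(1+|z|)f$ has integral $O(\delta)$. Also $\Gamma$ depends continuously on $f$, uniformly on $B$. The nongeneric part of $B$ is compact, so openness follows.

For density, consider $f+\sum_j\langle\zeta_j,\nabla\psi_j\rangle$, which lies in $\mathcal F_s$ for small $\zeta\in\mathbb R^{kd}$. Integration by parts shows that this perturbation replaces $\Gamma(c)$ by $\Gamma(c)-\zeta$ on $B$. The bad values of $\zeta$ are therefore the image of a null subset of $\mathbb R^{kd}$ under a Lipschitz map. They form a null set. □

## 3. SECURITY DISCUSSION

We first describe the kinks of one cell, then those of all cells together, and then their estimation. These three steps give the overall result.

### 3.1 Projecting a Polyhedron

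The coefficient in the next lemma is the vertex term of the Brion–Lawrence formulas [13, 8]. We need it for unbounded polyhedra and a density that is only smooth. Write $E^t$ for the first coordinate of a vector $E$.

**LEMMA 2.** *Let $\Pi\subset\mathbb R^{1+b}$, with coordinates $(t,y)$, be a full-dimensional simple polyhedron with at least one vertex. Suppose no edge is orthogonal to the $t$-axis, and the vertices $p$ have distinct $t$-coordinates $X_p$. Let $g$ be $C^s$, with all derivatives of order $0,\dots,s$ bounded by $C(1+|(t,y)|)^{-b-2}$. Then $F(t)=\int g\mathbf 1_\Pi\,dy$ satisfies, as a distribution,*
$$F^{(s)}=R+\sum_p\sum_{q=0}^{r}A_{p,q}\,\delta^{(q)}_{X_p},\tag{1}$$
*where $R$ is a bounded function. If $E_1,\dots,E_{b+1}$ point along the edges leaving $p$, then*
$$A_{p,r}=\frac{g(p)\,|\det(E_1,\dots,E_{b+1})|}{\prod_lE_l^t}.\tag{2}$$
*The bounds on $R$ and the $A_{p,q}$ depend only on $b,s,C$, the number of facets, and the least $|E^t|$ over unit edge directions $E$.*

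In particular, $A_{p,r}$ is the jump of $F^{(b)}$ at $X_p$.

**PROOF.** For a face $G$, let $m_G[g]$ be the image on the $t$-axis of the measure $g\,d\mathrm{vol}_G$. Thus $F=m_\Pi[g]$, and $m_p[g]=g(p)\delta_{X_p}$ for a vertex $p$.

If $\dim G>0$, choose $w$ parallel to an edge of $G$ with $w^t=1$. By Fubini's theorem and the decay of $g$, the measure $m_G[g]$ has a density bounded by $O(C|w|)$. Apply the divergence theorem on $G$ to $\varphi(t)g\,w$, for a test function $\varphi$. This gives
$$m_G[g]'=m_G[\partial_wg]-\sum_H\langle w,\nu_H\rangle\,m_H[g],\tag{3}$$
where $H$ ranges over the facets of $G$ and $\nu_H$ is the outer unit normal within $G$.

Differentiate $s$ times using (3). Terms that remain on faces of positive dimension are bounded functions. Reaching a vertex takes at least $b+1$ steps, which leaves at most $r$ derivatives for its point mass. This proves (1) and the bounds.

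The coefficient $A_{p,r}$ comes from chains of faces that descend to $p$ in the first $b+1$ steps. It is determined by $F$, so we may compute it with any admissible choice of the vectors $w$. Let $G_l$ be the face at $p$ spanned by $E_l,\dots,E_{b+1}$, with $G_{b+2}=\{p\}$. On $G_l$ take $w=E_l/E_l^t$.

This vector is parallel to every facet of $G_l$ through $p$ except $G_{l+1}$, so only one chain contributes. Its $l$-th factor is the distance from $E_l$ to the span of $E_{l+1},\dots,E_{b+1}$, divided by $E_l^t$. The product of these distances is the absolute determinant, which proves (2). □

### 3.2 The Kinks Give All Affine Dependencies

Let
$$\mathrm{Dep}(v)=\Big\{\alpha\in\mathbb R^k:\ \sum_j\alpha_j=0,\ \sum_j\alpha_jv_j=0\Big\}.$$
Its orthogonal complement consists of the vectors $(G(v_j))_j$ with $G$ affine. Call $\sigma$ a *vertex* of a slice if the functions $\ell_j$, $j\in\sigma$, are the maximal ones at $p_\sigma$.

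**LEMMA 3.** *Let $c$ be generic and $k\ge b+2$. On each slice $i$, the function $t\mapsto F(u_i+te)$ satisfies (1) with vector coefficients, the sum running over the vertices $\sigma$. Put $A_\sigma=A_{p_\sigma,r}$ and $x_\sigma=u_i+X_\sigma e$. Then $A_\sigma$ is a nonzero element of $\mathrm{Dep}(v)$, and*
$$\sum_j (A_{\sigma})_j\big(|x_\sigma-u_j|^2+|v_j|^2\big)=0.\tag{4}$$
*The vectors $A_\sigma$ from the $k$ slices span $\mathrm{Dep}(v)$.*

**PROOF.** Fix a slice and put $g_j=\nabla\ell_j\in\mathbb R^{1+b}$. By (G2) these points affinely span, so every nonempty cell of the slice has a vertex. By (G3), no $b+3$ of the $\ell_j$ agree at a point. The vertices of cell $j$ are therefore the $p_\sigma$ for the vertices $\sigma\ni j$.

For a vertex $\sigma$, let $\lambda_l$, $l\in\sigma$, be the barycentric coordinate functions of the simplex $\{g_l\}_{l\in\sigma}$. Put $E_l=-\nabla\lambda_l$ and $\alpha_l=\partial_t\lambda_l$, with $\alpha_l=0$ outside $\sigma$. Differentiating $\sum\lambda_l=1$ and $\sum\lambda_lg_l=(t,y)$ in $t$ shows that $\alpha$ is a nonzero element of $\mathrm{Dep}(v)$. By (G1), $\alpha_l\ne0$ for every $l\in\sigma$.

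Let $j,j',l\in\sigma$ with $j\ne l$. Then $\langle E_l,g_{j'}-g_j\rangle$ equals $-1$ if $j'=l$, and $0$ otherwise. Hence near $p_\sigma$, cell $j$ is the cone generated by the $E_l$ with $l\in\sigma\setminus\{j\}$. Since $E_l^t=-\alpha_l\ne0$, Lemma 2 applies to every nonempty cell.

Because $\sum_lE_l=0$, the absolute determinant in (2) has the same value $D>0$ for all $j\in\sigma$. Therefore
$$(A_{\sigma})_j=\frac{f(p_\sigma)D}{\prod_{l\in\sigma\setminus\{j\}}(-\alpha_l)}=-\frac{f(p_\sigma)D}{\prod_{l\in\sigma}(-\alpha_l)}\,\alpha_j\qquad(j\in\sigma),$$
and $(A_\sigma)_j=0$ for $j\notin\sigma$. So $A_\sigma$ is a nonzero multiple of $\alpha$. The squared distance from $p_\sigma$ to $c_j$ is the same for all $j\in\sigma$. Summing it against $A_\sigma$ gives (4).

For the last claim, let $\gamma\in\mathbb R^k$ be orthogonal to every $A_\sigma$. The affine function $G_\sigma=\sum_{l\in\sigma}\gamma_l\lambda_l$ has $t$-derivative $\langle\gamma,\alpha\rangle=0$. It is thus a function of $y$ alone, and $G_\sigma(v_j)=\gamma_j$ for $j\in\sigma$.

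The vertices of the slice correspond to those of the pointed polyhedron $\{(t,y,h):h\ge\ell_j(t,y)\text{ for all }j\}$. Its graph of vertices and bounded edges is connected. Adjacent vertices share $b+1$ indices, so by (G1) they have the same $G_\sigma$. Slice $i$ therefore has a single affine function $G^i$ with $G^i(v_j)=\gamma_j$ for every cell $j$ that meets it.

Cell $i$ meets slice $i$, at $c_i$. So does cell $j$ whenever $v_j$ is an extreme point of the convex hull of the hidden centers: send $y$ to infinity in a direction that exposes $v_j$. The extreme points affinely span $\mathbb R^b$, so all $G^i$ are one function $G$. Then $\gamma_i=G(v_i)$ for every $i$, and $\gamma\perp\mathrm{Dep}(v)$. □

### 3.3 Estimating the Kinks

**LEMMA 4.** *Let $F:\mathbb R\to\mathbb R^k$ satisfy (1), with $R$ and all coefficients bounded by $C$. Suppose the $X_p$ are $1/C$ apart and $|A_{p,r}|\ge1/C$. Suppose also that*
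$$\Big|\mu(I)-\int_IF\Big|\le C\eta^{s+1}\quad\text{for every interval $I$ of length at most }4\eta.\tag{5}$$
*For small enough $\eta$, Algorithm 2 returns exactly one pair for each $p$, within $O(\eta^{s-b})$ of $(X_p,A_{p,r})$. The constants depend only on $C,k,b,s,K$.*

**PROOF.** Let $h\in\{\eta,\eta/20\}$ and $\tau_p=(\xi-X_p)/h$. The functions $K^{(s)}$ and $K^{(s+1)}$ have bounded variation. By (5), replacing $\mu$ by $F\,dt$ changes $W_h$ and $hW_h'$ by $O(\eta^{s-b})=O(\eta^{r+1})$. After this replacement, $W_h=h^r\,K(\cdot/h)*F^{(s)}$. So (1) gives
$$W_h(\xi)=\sum_{p,q}h^{r-q}A_{p,q}K^{(q)}(\tau_p)+O(\eta^{r+1}),$$
and the same formula holds for $hW_h'$ with $K^{(q+1)}$ in place of $K^{(q)}$.

If every $|\tau_p|>2$, then $W_h=O(\eta)$. If $|\tau_p|\le1$, the form of $K$ on $[-1,1]$ gives
$$W_h=\tau_p\big(A_{p,r}+O(\eta)\big)+O(\eta^{r+1}),\qquad hW_h'=A_{p,r}+O(|\tau_p|)+O(\eta^{r+1}).\tag{6}$$
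Take $h=\eta/20$. Every marked point is within $\eta/10$ of some $X_p$, and grid points with $1/2\le\tau_p\le1$ are marked. Step 2 therefore keeps one point for each $p$.

Now take $h=\eta$. All points examined in Step 3 have $|\tau_p|<1$, and one has $|\tau_p|\le\eta^{r+1}$. By the first equation in (6), the minimizer has $\tau_p=O(\eta^{r+1})$. The second then bounds the error in $\hat A$. □

### 3.4 Overall Reconstruction

Let $\mathsf P$ be the law of a record and $\mathsf P_n$ the empirical law. We use two standard facts about the sets $B$ that are intersections of a bounded number of open or closed halfspaces. This class has finite VC dimension. First, with probability at least $1-1/n$, every such $B$ satisfies [3, Theorem 5.1]
$$|\mathsf P_n(B)-\mathsf P(B)|=O\Big(\sqrt{\mathsf P(B)\log n/n}+\log n/n\Big).\tag{7}$$
Second, for a $\mathsf P$-integrable function $g$, the supremum over $B$ of $|\int_Bg\,d(\mathsf P_n-\mathsf P)|$ tends to zero in probability [19, Sections 2.4 and 2.6].

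**THEOREM 1.** *Let $k\ge k^*$, $s>b$ and $f\in\mathcal F_s$. Let $\mathcal K$ be a compact set of configurations in which every stable configuration of $f$ is generic. (For typical $f$, any compact set will do.) There are $C,\varepsilon_0>0$ such that the following holds with probability tending to one. For every $\varepsilon\le\varepsilon_0$ and every $\varepsilon$-stable clustering with means in $\mathcal K$, Algorithm 1 with*
$$\eta=\max\Big\{(\log n/n)^{1/((a+1)s+1)},\ \varepsilon^{1/(2as+2)}\Big\}$$
*returns points satisfying*
$$\max_j|\Phi(\hat v_j)-v_j|\le C\eta^{s-b}$$
*for some rigid motion $\Phi$ of $\mathbb R^b$.*

Rigid motions include reflections. The clustering may depend on the data in any way.

**PROOF.** We work on the event where the two uniform laws hold and $\frac1n\sum|z_m|^2=O(1)$.

*Stage 1: few labels are wrong.* Call entity $m$ bad unless $c_{J_m}$ is its unique nearest center. By Markov's inequality, at most $\sqrt\varepsilon\,n$ entities contribute more than $\sqrt\varepsilon$ to the sum that defines stability. Every other bad entity lies in a slab $\big||z-c_j|^2-|z-c_l|^2\big|\le\sqrt\varepsilon$ with $j\ne l$. These slabs have probability $O(\sqrt\varepsilon)$, uniformly over $\mathcal K$. By (7), the fraction of bad entities is
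$$\beta=O(\sqrt\varepsilon+\log n/n)=O(\eta^{as+1}).$$

*Stage 2: the means are generic.* We have $\sum_{J_m=j}(z_m-c_j)=0$. Cauchy–Schwarz and the second uniform law give $|\Gamma(c)|=O(\sqrt\beta)+o(1)$. The map $\Gamma$ is continuous and its zeros in $\mathcal K$ are generic. So for some $\gamma_0>0$, the compact set $\mathcal C=\{c\in\mathcal K:|\Gamma(c)|\le\gamma_0\}$ contains only generic configurations. For small $\varepsilon_0$ and large $n$, the means lie in $\mathcal C$.

By (G3), the set of vertices of each slice is locally constant on $\mathcal C$. The points $p_\sigma$, their edge directions and the vectors $A_\sigma$ vary continuously. Hence one constant $C$ serves in the hypotheses of Lemma 4 on $F$, for all $c\in\mathcal C$.

*Stage 3: the kinks are found.* The function $F$ is Lipschitz, uniformly on $\mathcal C$. Indeed, since the $v_j$ are distinct, changing $x$ by $\delta$ changes the fiber of a cell only within slabs of width $O(\delta)$.

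Let $|I|\le4\eta$. The entities counted by $\mu^i(I)$ have $x$ in a box of probability $O(\eta\rho^{a-1})$. Apply (7) to the part of each cell over this box. We obtain
$$\Big|\mu^i(I)-\int_IF(u_i+te)\,dt\Big|=O\Big(\eta\rho+\frac{\sqrt{\eta\rho^{a-1}\log n/n}+\log n/n+\beta}{\rho^{a-1}}\Big)=O(\eta^{s+1}),$$
using $\rho=\eta^s$ and $\log n/n\le\eta^{(a+1)s+1}$. By Lemmas 3 and 4, the recorded pairs are the $(x_\sigma,A_\sigma)$, up to error $O(\eta^{s-b})$.

*Stage 4: the affine structure.* Consider the form of Step 4 built from the exact $A_\sigma$. By Lemma 3, its kernel is the $b$-dimensional span of the centered coordinate vectors of $v$. By compactness, its other eigenvalues are bounded away from zero.

An eigenspace separated by a fixed spectral gap moves by at most a constant times the perturbation [6]. So $\tilde v_j=v_j^\circ+O(\eta^{s-b})$, where the $v_j^\circ$ are the rows of some orthonormal basis of the exact kernel. Thus $v_j=\bar v+Mv_j^\circ$, where $\bar v$ is the average of the $v_j$, and $M$ and $M^{-1}$ are bounded.

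*Stage 5: the metric.* By (4), the matrix $Q^\circ=M^TM$ solves the exact equations of Step 5. The linear map in these equations is injective. For suppose that $\sum_j(A_\sigma)_j\,v_j^{\circ T}Qv_j^\circ=0$ for all $\sigma$. By Lemma 3, the quadratic form $Q$ agrees with an affine function at every $v_j^\circ$. Condition (G4) is affinely invariant, so $Q=0$.

By compactness, the least singular value of this map is bounded below. Least squares therefore returns $Q^\circ+O(\eta^{s-b})$, and $\hat v_j=(Q^\circ)^{1/2}v_j^\circ+O(\eta^{s-b})$. Finally, $M$ is an orthogonal matrix times $(Q^\circ)^{1/2}$. □

The site can now estimate each hidden record $y_m$ by $\hat v_{J_m}$. The triangle inequality gives the following.

**COROLLARY 1.** *In the setting of Theorem 1,*
$$\Big(\frac1n\sum_m|\Phi(\hat v_{J_m})-y_m|^2\Big)^{1/2}\le\Big(\frac1n\sum_m|z_m-c_{J_m}|^2\Big)^{1/2}+C\eta^{s-b}.$$

The first term on the right is the square root of the k-means cost. The objective that the sites jointly minimize is thus also a bound on the error of the attack.

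### 3.5 What Is Not Revealed

Define
$$\Lambda(v)=\Big\{\Big(\alpha,\ \sum_j\alpha_j|v_j|^2\Big):\alpha\in\mathrm{Dep}(v)\Big\}.$$

**THEOREM 2.** *Let $s>b$, and let $c=(u,v)$ be generic and stable for $f\in\mathcal F_s$.*

1. *If $c'=(u',v')$ is generic and stable for $f'\in\mathcal F_s$ and gives the same $F$, then $\Lambda(v')=\Lambda(v)$.*
2. *If $v'$ is close enough to $v$ and $\Lambda(v')=\Lambda(v)$, then some $f'\in\mathcal F_s$ makes $(u,v')$ stable and gives the same $F$.*
3. *If $k\ge k^*$, then $\Lambda(v')=\Lambda(v)$ forces $v'$ to be congruent to $v$. If $2\le k<k^*$, there are noncongruent $v'$ arbitrarily close to $v$ with $\Lambda(v')=\Lambda(v)$.*

**PROOF.** *Part 1.* If $k\le b+1$, both spaces are zero. Otherwise, stability makes $u_j$ the mean of $F_j$, so $u'=u$. The function $F$ is continuous, so it determines the pairs $(x_\sigma,A_\sigma)$ on the $k$ lines. By Lemma 3, the vectors $\big(A_\sigma,-\sum_j(A_\sigma)_j|x_\sigma-u_j|^2\big)$ span both $\Lambda(v)$ and $\Lambda(v')$.

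*Part 2.* Equality of the two spaces implies that
$$v_j'=Mv_j+y_0,\qquad |v'_j|^2-|v_j|^2=2\langle w,v_j\rangle+w_0\quad\text{for all }j,\tag{8}$$
for some $M,y_0,w,w_0$. As $v'\to v$, we can choose these with $M\to I$ and $w\to0$. Put $y'=M^{-T}(y+w)$. Then
$$\langle y',v'_j\rangle-\tfrac12|v'_j|^2=\langle y,v_j\rangle-\tfrac12|v_j|^2+\big(\langle y',y_0\rangle-\tfrac12w_0\big).$$
The last term does not depend on $j$. So $(x,y')$ has the same label under $c'=(u,v')$ as $(x,y)$ has under $c$. The density $f_1$ of $(x,y')$ therefore gives the same $F$.

For $f_1$, the vector $\Gamma_j(c')$ has the form $(0,\zeta_j)$, and $\zeta_j\to0$ as $v'\to v$. Take fixed smooth bumps $\psi_j$ of integral one, supported close to $c_j$, and put
$$f'=f_1+\sum_j\langle\zeta_j,\nabla_y\psi_j\rangle .$$
The $j$-th term is supported in $V_j(c')$ and integrates to zero over each fiber, so $F$ is unchanged. Integration by parts shows that $\Gamma(c')$ becomes zero. Finally, $f'>0$ when $v'$ is close to $v$.

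*Part 3.* Let $k\ge k^*$. By (8), the polynomial $|My+y_0|^2-|y|^2-2\langle w,y\rangle-w_0$ vanishes at every $v_j$. By (G4), $M^TM=I$.

If $b+2\le k<k^*$, some nonzero polynomial of degree at most two vanishes at every $v_j$. Its quadratic part $y^TNy$, with $N$ symmetric, is nonzero because the $v_j$ affinely span. For small $\delta\ne0$, take $v_j'=(I+\delta N)^{1/2}v_j$. Then $|v_j'|^2-|v_j|^2$ is an affine function of $v_j$, so $\Lambda$ is preserved. The unique affine map from $v$ to $v'$ is not an isometry.

If $k\le b+1$, then $\Lambda(v')=\{0\}$ for all nearby $v'$, and a dilation suffices. □

So Theorem 1 fails for every $2\le k<k^*$, whatever algorithm replaces Algorithm 1. Take $f',c'$ from Parts 2 and 3, and let $\mathcal K$ be a small ball of generic configurations with $c$ and $c'$ in its interior. Label a sample from $f$ by $c$, and a sample from $f'$ by $c'$. Both clusterings are $o(1)$-stable in probability, and their means converge to $c$ and $c'$. The site's two views have identical distributions, although the hidden centers are not congruent.

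## 4. HANDLING INTERMEDIATE ASSIGNMENTS

Theorem 2 concerns only the final labels. The protocol of [18] also reveals the labels at every iteration, and for $k=2$ this removes the protection. Let $a=1$, so that $d=b+1$. A site with more attributes can count all but one of them as hidden. Iteration $0$ assigns entities to the initial centers. Iteration $m\ge1$ assigns them to the means of the clusters from iteration $m-1$.

**THEOREM 3.** *Let $k=2$, $a=1$, $s>b$ and $T\ge(b+1)(b+3)$, and fix distinct initial centers. For an open dense set of $f\in\mathcal F_s$, the following holds with probability tending to one. From its own attribute and the assignments of iterations $0,\dots,T$, the site can compute all $2T$ hidden centers of iterations $1,\dots,T$. The recovery is up to one common rigid motion, with error $O((\log n/n)^{(s-b)/(2s+1)})$.*

**PROOF.** Let $\bar z$ be the mean of all records. Let $w_m$ be the first center minus the second at iteration $m$, and write $w_m=(\delta_m,\omega_m)\in\mathbb R\times\mathbb R^b$. Let $\frac12-\theta_m$ be the fraction of entities in cluster 1 at iteration $m-1$. For $m\ge1$ the two centers are
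$$\bar z+(\tfrac12+\theta_m)w_m\quad\text{and}\quad\bar z-(\tfrac12-\theta_m)w_m,\tag{9}$$
and the label is the sign of
$$L_m(z)=\langle w_m,z-\bar z\rangle-\theta_m|w_m|^2 .$$
The site knows $\theta_m$ and $\delta_m$. By (9), it suffices to find the Gram matrix of the $\omega_m$.

*Stage 1: general position.* On the space of affine functions $L$ on $\mathbb R^d$, define the quadratic forms
$$U_0(L)=L(\bar z)\,\partial_xL,\qquad Q_0(L)=|\nabla L|^2 .$$
The pair $(U_0,Q_0)$ solves the linear system
$$U(L_m)+\theta_m\delta_m\,Q(L_m)=0\qquad(1\le m\le T).\tag{10}$$
Here the unknown $U$ is any quadratic form in $L$, and $Q$ is any quadratic form in $\nabla L$. We require two conditions.

- **(H1)** Every $\delta_m$ is nonzero. Any $b$ of the $\omega_m$ are linearly independent, as are any $d$ of the $w_m$. For the $d$-element sets $\sigma\subset\{1,\dots,T\}$, the common zeros of $\{L_m\}_{m\in\sigma}$ have distinct abscissas $X_\sigma$.
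- **(H2)** The solutions of (10) are the multiples of $(U_0,Q_0)$.

Both hold off the zero set of a nonzero polynomial in $(w_m,\theta_m)_{m=1}^T$. For the last part of (H1), changing $\theta_m$ with $m\in\sigma\setminus\sigma'$ moves $X_\sigma$ and fixes $X_{\sigma'}$.

For (H2), equation (10) says that $UQ_0-QU_0$ vanishes at each $L_m$. The form $Q_0$ is positive semidefinite of rank $d\ge2$, so it has no real linear factor and is coprime to $U_0$. The map $(U,Q)\mapsto UQ_0-QU_0$ therefore has a one-dimensional kernel. Its domain has dimension $(d+1)^2$, so its image is a space of polynomials of dimension $d(d+2)\le T$. As the parameters vary, each $L_m$ independently ranges over an open set. We can thus choose $T$ points at which no nonzero member of the image vanishes simultaneously, so a suitable minor of (10) is a nonzero polynomial.

*Stage 2: most densities give such a run.* Let $\Delta$ be a nonzero polynomial whose nonvanishing implies (H1) and (H2), with additional factors that make $w_0,\dots,w_T$ pairwise nonparallel. Consider the run on the density $f$ itself. It depends continuously on $f$, so $\Delta\ne0$ is an open condition.

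For density, suppose inductively that $\Delta$ remains a nonzero polynomial after substituting the first $m$ pairs $(w_l,\theta_l)$. The hyperplanes $L_0=0,\dots,L_m=0$ are then distinct, where $L_0$ is the initial decision function. Consider the constant function and the $d$ coordinate functions, together with their products with each $\mathbf 1_{L_l>0}$, $l\le m$. These functions are linearly independent, as their jumps across the hyperplanes show.

A small, smooth, compactly supported perturbation of $f$ can therefore prescribe all their integrals independently, near the current values. Keep fixed the total mass, the mean, and the integrals for $l<m$. Then $L_1,\dots,L_m$ do not change, while $(w_{m+1},\theta_{m+1})$ ranges over a neighborhood of its value. Choose it so that $\Delta$ remains nonzero. After $T$ steps we have $\Delta\ne0$.

By the second uniform law and induction on $m$, the run on the sample converges in probability to the run on $f$. We may thus assume that it lies in a fixed compact set where (H1) and (H2) hold.

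*Stage 3: the abscissas.* The site sees which entities lie in the simplicial cone $\{L_m\ge0\text{ for all }m\in\sigma\}$. By (H1), Lemma 2 applies to this cone and gives a single kink, at $X_\sigma$. Let $\eta=(\log n/n)^{1/(2s+1)}$. By (7), the empirical measure of the $x$-values of these entities satisfies (5). Lemma 4 gives every $X_\sigma$ to within $O(\eta^{s-b})$.

*Stage 4: the hyperplanes.* Let $B=\{1,\dots,b\}$. By (H1), the functions $1,x,L_1,\dots,L_b$ are a basis of the affine functions. For $m>b$, the coefficients of $x,L_1,\dots,L_b$ in $L_m$ are all nonzero. So there are nonzero multiples $Y_l$ of $L_l$, $l\in B$, such that
$$L_m\ \propto\ x-X_{B\cup\{m\}}+\sum_{l\in B}\gamma_{ml}Y_l\qquad(m>b),$$
with $\gamma_{dl}=1$ for all $l$. For $m>d$, evaluate $L_d$ and $L_m$ at the common zero indexed by $\sigma=(B\setminus\{l\})\cup\{d,m\}$. This gives
$$\gamma_{ml}=\frac{X_{B\cup\{m\}}-X_\sigma}{X_{B\cup\{d\}}-X_\sigma}.$$
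The site therefore knows a nonzero multiple $\tilde L_m$ of each $L_m$, in the basis $1,x,Y_1,\dots,Y_b$.

*Stage 5: the metric.* Equation (10) is homogeneous in $L_m$, so the site can solve it in this basis using the $\tilde L_m$. By (H2), the solution with $Q(x)=1$ has $Q=Q_0$. Write $Q_0(\cdot,\cdot)$ for the associated bilinear form. Then
$$L_m=\frac{\delta_m\tilde L_m}{Q_0(\tilde L_m,x)},\qquad \langle\omega_m,\omega_{m'}\rangle=Q_0(L_m,L_{m'})-\delta_m\delta_{m'} .$$
This Gram matrix has rank $b$. Factoring it gives the $\omega_m$ up to an orthogonal map.

With approximate $X_\sigma$, solve (10) by a least singular vector and factor using the top $b$ eigenvalues. All denominators and spectral gaps are bounded away from zero on our compact set. The final error is therefore $O(\eta^{s-b})$. □

## 5. COST ANALYSIS

The attacks send no messages and choose no inputs, so the other sites cannot detect them. Fix $k,d,s$ and $T$. In Algorithm 2, each entity affects $O(\eta^{-(s-b)})=O(\sqrt n)$ grid points, and only these points need to be examined. The remaining linear algebra has constant size when the attack succeeds. The total is $O(n^{3/2}\log n)$ arithmetic operations and comparisons.

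For $a=1$, the error in Theorem 1 is
$$O\Big((\log n/n)^{\frac{s-b}{2s+1}}+\varepsilon^{\frac{s-b}{2s+2}}\Big).$$
Both exponents tend to $1/2$ as $s$ grows. For very smooth data, the rate thus approaches that of an ordinary sample mean, and making the clustering slightly suboptimal gives little protection. We do not claim that the exponents are optimal. The constants deteriorate when kinks are close together or lie where $f$ is small, and we have not bounded them in terms of $k$ and $b$.

## 6. CONCLUSIONS

Work on secure k-means after [18] has improved what a protocol reveals beyond its output, and how fast it runs [9, 5, 16]. Theorem 1 is unaffected by such improvements whenever the output includes the labels. It does not contradict any simulation proof, since it uses only that output. Differentially private methods that release only noisy summaries [15] lie outside its scope. So do methods that exchange labels of purely local clusterings [2].

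Kantarcioglu, Jin and Clifton [10] raised the general question of when data mining results violate privacy. Reconstruction from identifiers alone is known for encrypted range and nearest-neighbor queries [11, 12], where the attacker observes the answers to many queries. Li and Luo [14] study reconstruction from intermediate centroids in horizontally partitioned k-means. Theorem 1 uses a single partition and no numerical information from the other sites.

The closest mathematical work concerns inverse problems for polyhedra. Gravin, Lasserre, Pasechnik and Robins [8] recover a polytope with an unknown polynomial density from moments in $d+1$ directions. Their method also begins by locating projected vertices through the Brion–Lawrence formulas. Bourne, Pearce and Roper [4] recover a Laguerre tessellation from the volumes and full centroids of its cells. We use one direction and an unknown nonparametric density. This is possible because the vertex coefficients of the cells that meet at a vertex together form an affine dependency of the hidden centers. The lifting to a convex polyhedron in Lemma 3 is classical [1].

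Three questions remain open. We have not determined what intermediate assignments reveal for $3\le k<k^*$. We do not know how many records the attack needs as the hidden dimension grows. It would also be useful to know how labels should be randomized to protect the centers at the least increase in clustering cost.
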